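# A Short Proof that Recurrent Neural Networks are Universal Approximators with Stochastic Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen, Tao, Xu and Yau proved that a contractive dynamical system with unbounded random inputs can be tracked by a recurrent neural network (RNN) with arbitrarily small asymptotic mean error. Their proof truncates the inputs and the states and estimates the resulting errors. We give a shorter proof in which truncating the state produces no error. The network is chosen so that all of its updates lie in a ball on which that truncation is the identity, and one contraction estimate then gives the theorem. Uniform integrability of the states is no longer assumed, one network serves all integrable initial states, and the contraction may hold in any norm. The application to finite dimensional filters becomes shorter as well.**

***Index Terms*—Recurrent neural networks, Universal approximation, Stochastic inputs, Invariant ball, Kalman filter.**

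## I. Introduction

A recurrent neural network (RNN) feeds its state back into itself, so an error made at one step affects all later steps. Feedforward networks approximate continuous maps on compact sets [1], and Schäfer and Zimmermann deduced that RNNs approximate dynamical systems with bounded inputs on finite horizons [2]. For stable systems with bounded inputs, infinite horizons were treated by Grigoryeva and Ortega in discrete time [3] and by Hanson and Raginsky in continuous time [4].

Unbounded random inputs take the system out of every compact set. Gonon and Ortega obtained $L^p$ universality theorems for reservoir systems with such inputs [5]. Chen, Tao, Xu and Yau proved that contractive systems with uniformly integrable inputs and states are approximated, as time tends to infinity, by RNNs that truncate their arguments [6, Theorem 3]. Their theorem is the subject of this paper.

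Bishop [7] and Bishop and Bonilla [8] proved related time-uniform bounds under a weaker, averaged contraction condition. Their main theorems concern stationary inputs and deep ReLU networks, and the proofs use a stationary solution and an approximation theorem that preserves Lipschitz constants. They do not cover the theorem of [6], which allows nonstationary inputs and any squashing activation, even a discontinuous one. The original proof is the only earlier one we know in that generality.

That proof chooses a cube carrying most of the mass of the *true* states. The network state may leave the cube, so the true and approximate states must be compared through their truncations, once for the state error and again for the output error. We instead choose a ball that contains the *network* state surely. The true state may leave the ball at no cost, because it is never fed to a network.

Invariant balls and the perturbation estimate for contractions are standard when inputs are bounded. The closest precedent for our argument is the internal approximation method of [3, Sections 3 and 4]. The network class and the truncation of the inputs come from [6]. What we add is the observation that, once the network's inputs are truncated, the invariant ball can be imposed on the network alone. This has the following consequences.

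- The proof needs no tail estimate for the states, no nonexpansiveness lemma for the truncation, and no truncated copy of the true trajectory.
- The theorem holds without uniform integrability of the states and for any norm on the state space, with a network that does not depend on the initial states.
- The application to filtering needs no time-uniform bounds on the sufficient statistics.

Section II fixes notation. Section III states and proves the theorem, using only the feedforward theorem of [1] as an outside result. Section IV treats filters, and Section V concludes.

## II. Preliminaries

### A. Notations

On the input and output spaces, $|\cdot|$ is the Euclidean norm. On the state space it may be any fixed norm; the Euclidean choice gives the setting of [6]. Random vectors live on one probability space, $\|X\|_p:=(\mathbb E|X|^p)^{1/p}$, and $L^1$ denotes the integrable random vectors of the relevant dimension.

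For $K>0$, let $Q_K$ be the cube $[-K,K]^r$, with $r$ given by the context. The truncation $\mathcal T_K:\mathbb R^r\to Q_K$ replaces each coordinate $x_i$ by $\max\{-K,\min\{x_i,K\}\}$. It fixes every point of $Q_K$.

### B. Uniform integrability

**Definition 1.** *A sequence $\{\alpha_k\}$ in $L^1$ is uniformly integrable if $\sup_k\mathbb E[|\alpha_k|\mathbb 1_{|\alpha_k|>K}]\to0$ as $K\to\infty$.*

In the Euclidean norm, $|\alpha-\mathcal T_K\alpha|$ is at most $|\alpha|$ and vanishes when $|\alpha|\le K$. Uniformly integrable inputs therefore satisfy

$$\lim_{K\to\infty}\ \sup_k\|\alpha_k-\mathcal T_K\alpha_k\|_1=0. \tag{1}$$

## III. Universal approximation by RNNs with stochastic inputs

### A. Feedforward networks

A *squashing function* is a nondecreasing map $\kappa:\mathbb R\to[0,1]$ with limit $0$ at $-\infty$ and limit $1$ at $+\infty$. Let $\Sigma^{r,N}(\kappa)$ consist of the finite sums

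$$x\mapsto\sum_j u_j\,\kappa(w_j^{\mathrm T}x+b_j),\qquad u_j\in\mathbb R^N,\ w_j\in\mathbb R^r,\ b_j\in\mathbb R.$$

These maps are bounded and Borel measurable.

**Theorem 1** ([1]). *For every squashing function $\kappa$, continuous $f:\mathbb R^r\to\mathbb R^N$, compact $S\subset\mathbb R^r$ and $\delta>0$, some $\bar f\in\Sigma^{r,N}(\kappa)$ satisfies $|f-\bar f|\le\delta$ on $S$.*

The statement in [1] has $N=1$. Applying it to each coordinate gives the form above, in any norm.

### B. Dynamical systems and RNNs

The system to be approximated is

$$s_{k+1}=\eta(s_k,\alpha_{k+1}),\qquad \beta_k=\xi(s_k),\qquad k\ge1, \tag{2}$$

with random inputs $\alpha_k\in\mathbb R^{r_1}$, states $s_k\in\mathbb R^{r_2}$ and outputs $\beta_k\in\mathbb R^{r_3}$.

**Definition 2** ([6]). *A member of $RNN^{r_1,r_2,r_3}(\kappa)$ is specified by two levels $K,L>0$ and two networks $\bar\eta\in\Sigma^{r_1+r_2,r_2}(\kappa)$ and $\bar\xi\in\Sigma^{r_2,r_3}(\kappa)$. Its states and outputs are*

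$$\tilde s_{k+1}=\bar\eta(\mathcal T_L\tilde s_k,\mathcal T_K\alpha_{k+1}),\qquad \tilde\beta_k=\bar\xi(\mathcal T_L\tilde s_k). \tag{3}$$

The next theorem contains [6, Theorem 3], which also assumes that $\{s_k\}$ is uniformly integrable.

**Theorem 2** (Universal approximation with stochastic inputs). *Let $\kappa$ be a squashing function and let $\eta,\xi$ be continuous. Suppose that:*

- *(A1) $\{\alpha_k\}$ is uniformly integrable and $s_1\in L^1$;*
- *(A2) there are $0\le c<1$ and $C\ge0$ such that, for all $s,\bar s,\alpha,\bar\alpha\in L^1$,*
$$\|\eta(s,\alpha)-\eta(\bar s,\bar\alpha)\|_1\le c\|s-\bar s\|_1+C\|\alpha-\bar\alpha\|_1;$$
- *(A3) for every $\epsilon>0$ there is $\rho>0$ such that $\|\xi(s)-\xi(\bar s)\|_1<\epsilon$ whenever $s,\bar s\in L^1$ and $\|s-\bar s\|_1<\rho$.*

*Then for every $\varepsilon>0$ there is a member of $RNN^{r_1,r_2,r_3}(\kappa)$, not depending on $s_1$, which from any initial state $\tilde s_1$ satisfies*

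$$\limsup_{k\to\infty}\|s_k-\tilde s_k\|_1<\varepsilon,\qquad \limsup_{k\to\infty}\|\beta_k-\tilde\beta_k\|_1<\varepsilon. \tag{4}$$

*Proof.* Take $\rho\in(0,\varepsilon]$ as in (A3) for $\epsilon=\varepsilon/2$. Fix $\delta\in(0,\varepsilon/2)$ with $(C+1)\delta<(1-c)\rho$. By Eq. (1), choose $K$ with $\|\alpha_k-\mathcal T_K\alpha_k\|_1\le\delta$ for all $k$.

**Step 1: A network whose updates lie in a ball.** Put

$$M:=\max_{\alpha\in Q_K}|\eta(0,\alpha)|,\qquad R:=\frac{M+\delta}{1-c},\qquad B:=\{s\in\mathbb R^{r_2}:|s|\le R\},$$

and take $L$ with $B\subset Q_L$. The continuous map $P(s):=Rs/\max\{R,|s|\}$ takes values in $B$ and fixes each point of $B$. Applied to constant vectors, (A2) gives

$$|\eta(P(s),\alpha)|\le cR+M=R-\delta,\qquad s\in\mathbb R^{r_2},\ \alpha\in Q_K. \tag{5}$$

By Theorem 1, choose $\bar\eta$ within $\delta$ of $(s,\alpha)\mapsto\eta(P(s),\alpha)$ on $Q_L\times Q_K$, and $\bar\xi$ within $\delta$ of $\xi$ on $B$. By Eq. (5), $\bar\eta$ maps $Q_L\times Q_K$ into $B$. Hence $\tilde s_k\in B$ for all $k\ge2$.

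**Step 2: The error.** For $k\ge2$, both $\mathcal T_L$ and $P$ fix $\tilde s_k$. So at every sample point,

$$|\tilde s_{k+1}-\eta(\tilde s_k,\mathcal T_K\alpha_{k+1})|\le\delta,\qquad |\tilde\beta_k-\xi(\tilde s_k)|\le\delta. \tag{6}$$

Each $s_k$ is integrable, by induction using (A2) with $(\bar s,\bar\alpha)=(0,0)$. Thus $e_k:=\|s_k-\tilde s_k\|_1$ is finite for $k\ge2$, and Eq. (6) and (A2) give

$$e_{k+1}\le\|\eta(s_k,\alpha_{k+1})-\eta(\tilde s_k,\mathcal T_K\alpha_{k+1})\|_1+\delta\le c\,e_k+(C+1)\delta. \tag{7}$$

Therefore $\limsup_k e_k\le(C+1)\delta/(1-c)<\rho\le\varepsilon$. In particular $e_k<\rho$ for all large $k$, and for these $k$,

$$\|\beta_k-\tilde\beta_k\|_1\le\|\xi(s_k)-\xi(\tilde s_k)\|_1+\delta<\varepsilon/2+\delta.$$

Since $\varepsilon/2+\delta<\varepsilon$, this proves Eq. (4). □

**Remark 1.** This proof shares with [6] the use of Theorem 1, Eq. (1) and a contraction recursion. The single bound in Eq. (5) replaces three further parts of the original argument:

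- the uniform estimate of $\|s_k-\mathcal T_Ls_k\|_1$ [6, Eq. (29)];
- the nonexpansiveness of the truncation [6, Eq. (3) and Appendix A];
- the two three-term decompositions through $\mathcal T_Ls_k$ and $\mathcal T_L\tilde s_k$ [6, Eqs. (32) and (40)].

Nonexpansiveness is not being used implicitly, since it is false in the generality of Theorem 2. In the norm $|x_1-x_2|+|x_2|$ on $\mathbb R^2$, the points $(1,0)$ and $(2,1)$ are at distance $1$, while their images under $\mathcal T_1$ are at distance $2$.

**Remark 2.** Uniform integrability of the states is now a consequence. If $|\tilde s_k|\le R$, then

$$|s_k|\mathbb 1_{|s_k|>2R}\le2|s_k-\tilde s_k|.$$

By Eq. (4), the left side has mean below $2\varepsilon$ for all but finitely many $k$. Raising the threshold handles the remaining $k$.

Every RNN in Definition 2 has uniformly bounded updates, so the same argument applies to any integrable sequence that such RNNs approximate arbitrarily well. Taking $\eta(s,\alpha)=\alpha$ shows that uniform integrability of the inputs cannot be omitted.

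**Example 1.** Let $\eta(s,\alpha)=As+J\alpha$, where $A$ has spectral radius below $1$, and let $\xi$ be linear. The matrix $A$ need not contract the Euclidean norm $|\cdot|_{\mathrm E}$. However, the norm $|s|:=\sum_{j\ge0}|A^js|_{\mathrm E}$ satisfies

$$|As|=|s|-|s|_{\mathrm E}\le c|s|$$

for some $c<1$, by equivalence of norms. Hence Theorem 2 applies to every such system satisfying (A1).

## IV. RNN based filters

### A. Finite dimensional filters

Let $x_k\in\mathbb R^n$ be a signal with observations $y_k\in\mathbb R^m$, and write $m_k:=\mathbb E[x_k\mid y_1,\dots,y_k]$. A finite dimensional filter computes this estimate from a statistic $S_k\in\mathbb R^d$ through

$$S_{k+1}=\Phi(S_k,y_{k+1}),\qquad m_k=\Gamma(S_k).$$

This is an instance of Eq. (2), so Theorem 2 gives the following at once.

**Corollary 1.** *Suppose that $\{y_k\}$ is uniformly integrable, $S_1\in L^1$, and the continuous maps $\Phi$ and $\Gamma$ satisfy (A2) and (A3), respectively. For every $\varepsilon>0$, some member of $RNN^{m,d,n}(\kappa)$ driven by $\{y_k\}$ satisfies*

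$$\limsup_{k\to\infty}\|S_k-\tilde s_k\|_1<\varepsilon,\qquad\limsup_{k\to\infty}\|m_k-\tilde\beta_k\|_1<\varepsilon.$$

This contains [6, Theorems 4 and 5]. In the latter, observability and controllability serve only to bound the statistics [6, Lemma 4 and Appendix B]. That step is now unnecessary: in the linear Gaussian model, a signal bounded in $L^2$ has observations that are bounded in $L^2$ and hence uniformly integrable.

### B. Kalman filter

For a stable signal, the freedom to choose the norm also removes the Lipschitz hypothesis on the filter. Bishop obtained a corresponding result for deep ReLU networks [7]. Consider

$$x_k=Fx_{k-1}+Gw_{k-1},\qquad y_k=Hx_k+v_k, \tag{8}$$

where $F$ has spectral radius below $1$. Assume that the Gaussian vector $x_0$ and the centered i.i.d. Gaussian sequences $\{w_k\}$ and $\{v_k\}$ are mutually independent, and that $v_k$ has positive definite covariance.

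We use two classical facts about this model [9, Sections 3.1 and 4.4]. First,

$$m_k=Fm_{k-1}+J_k\nu_k,\qquad \nu_k:=y_k-HFm_{k-1},$$

with deterministic gains $J_k$. Second, $J_k$ converges to a matrix $J$ such that $F(I-JH)$, and hence $A:=(I-JH)F$, has spectral radius below $1$.

**Corollary 2.** *For the model in Eq. (8) and every $\varepsilon>0$, some member of $RNN^{m,n,n}(\kappa)$ driven by $\{y_k\}$ satisfies $\limsup_k\|m_k-\tilde\beta_k\|_1<\varepsilon$.*

*Proof.* Stability of $F$ makes $\{x_k\}$ bounded in $L^2$. The same then holds for $\{y_k\}$, $\{m_k\}$ and $\{\nu_k\}$. In particular $\{y_k\}$ is uniformly integrable. Define $s_1:=m_1$ and $s_k:=As_{k-1}+Jy_k$ for $k\ge2$. Then

$$m_k-s_k=A(m_{k-1}-s_{k-1})+(J_k-J)\nu_k.$$

The last term tends to $0$ in $L^1$, and $A$ contracts the norm of Example 1. Thus $\|m_k-s_k\|_1\to0$. Now apply Example 1 to $\{s_k\}$, with $\xi$ the identity. □

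## V. Conclusion

The theorem of Chen, Tao, Xu and Yau follows from feedforward approximation, one invariant ball and one contraction estimate. Confining the network state removes the analysis of state truncation and the hypothesis that supported it. The argument does rely on contraction at every step, and it does not address the systems of [7], [8] that contract only on average.
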